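# Universality in Implicit Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Mirror Descent is nearly minimax optimal on centrally symmetric problems in which only the gradients of the losses are constrained. We ask what its implicit version can achieve on an arbitrary class of convex losses. We prove that, on a slightly enlarged domain, one fixed regularizer and one fixed sequence of learning rates attain twice the minimax regret. No symmetry is needed, and the result carries over to fast rates and to bounds in terms of temporal variability. For linear losses, the enlargement consists of four bounded coordinates that the losses ignore. The theorem is stated for finite classes, with no dependence on their size, and it extends to totally bounded classes by an arbitrarily fine rounding. We also show that some enlargement is necessary. On the original domain of a smoothed $\ell_1$-median problem, the minimax regret is $\mathcal O(\sqrt T)$ in every dimension, yet in high dimension implicit updates have linear regret for every regularizer and all non-increasing learning rates.

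## 1 Introduction

In online convex optimization, a learner picks a point $x_t$ from a convex set $V$ in each round $t=1,\dots,T$. An adversary then reveals a convex loss $\ell_t$ from a known class $\mathcal F$. The learner is judged by its regret against each $u\in V$,
$$R_T(u)\triangleq\sum_{t=1}^T\ell_t(x_t)-\sum_{t=1}^T\ell_t(u).$$
Online Mirror Descent (OMD) replaces each loss by a linear approximation. Implicit Online Mirror Descent (IOMD) uses the loss itself. Campolongo and Orabona [2] showed that this can matter: the regret of IOMD is $\mathcal O(1+V_T)$, where
$$V_T\triangleq\sum_{t=2}^T\max_{x\in V}\big(\ell_t(x)-\ell_{t-1}(x)\big)$$
is the temporal variability of the losses.

Slow variation is only one kind of structure. Can IOMD, with a suitable regularizer, exploit every kind of structure that some online algorithm can exploit? The known universality theorems [6, 18] do not answer this. They assume centrally symmetric sets, and they concern classes that are exactly as hard as their linearizations.

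Our first contribution (Section 5) is a positive answer on an enlarged domain. Given any online algorithm $\mathcal A$, there is a regularizer with which IOMD does as well as two copies of $\mathcal A$ that divide the rounds between them. Hence IOMD is within a factor 2 of the minimax regret. For linear losses, the algorithm is ordinary projected OMD on $V\times[0,1]^4$. For convex losses on $V\subset\mathbb R^d$, it works with mixtures of three points, in dimension $3d+5$. These results use geometrically decreasing learning rates. For linear losses, we also show that a constant learning rate gives sublinear regret whenever any algorithm does.

Our second contribution (Section 6) is a negative answer on the original domain. For a smoothed $\ell_1$-median problem, regret $\mathcal O(\sqrt{1+V_T})$ is achievable in every dimension. With the best regularizer and constant learning rate, IOMD has regret $\Theta(\min\{T,\sqrt{T\log d}\})$, which linearized updates already attain. For $d\ge2^T$, its regret is linear even with adaptive non-increasing learning rates.

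The positive results describe what the update rule can express. The regularizers depend on the class and the horizon, and we make no claim that they can be computed efficiently.

## 2 Related Work

**Implicit Updates.** These updates entered online learning with Kivinen and Warmuth [9]. Regret bounds were given in [4, 10, 12], and the connection with temporal variability is due to [2]. McMahan [12] discusses the difference between greedy and lazy projections. Our construction relies on the greedy projection.

**Universality.** Srebro, Sridharan and Tewari [18] proved that OMD attains polynomial minimax rates up to logarithmic factors when the action and gradient sets are centrally symmetric. Sridharan [19] also treats some uniformly convex classes. Gatmiry, Schneider and Jegelka [6] removed the logarithm for Follow The Regularized Leader with linear losses, and they list non-symmetric sets as an open direction. We remove symmetry for projected OMD with four extra coordinates; we do not address their computational questions. Relaxations [15] give near-minimax algorithms for general classes, but these need not be mirror descent.

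**Limits of Regularization.** Orabona and Pál [13] prove linear regret for OMD with particular regularizers and time-varying learning rates. Our lower bound holds for all regularizers. Hou [8] shows a limit of local regularization in batch multiclass learning. Soleymani, Farina and Jaillet [17] steer mirror descent around loops to prove lower bounds for other notions of regret. We also steer the iterates.

**Techniques.** We use convex interpolation of values and gradients [16, 20]. Dividing the rounds among copies of a learner is familiar from delayed feedback [21], although our rule for dividing them is different. Abbe and Sandon [1] prove an emulation theorem in a similar spirit for gradient descent on non-convex networks. We also borrow the idea of Fixed Share [7], the halving adversary [11], and the representation of the $\ell_1$ distance as a squared Hilbert distance [3].

## 3 Definitions

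Let $V\subset\mathbb R^d$ be compact and convex with non-empty interior. The losses in $\mathcal F$ are finite and convex on a neighbourhood of $V$. The *Bregman divergence* of $\psi$ is $B_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$.

The *minimax regret* $\mathcal R_T(\mathcal F)$ is the infimum over deterministic algorithms of the worst-case value of $\max_uR_T(u)$. By convexity, randomization does not reduce it. We will use the following fact.

> **Prefix property.** If a deterministic algorithm has regret at most $R$ on all sequences of length $T$, it has regret at most $R$ on all shorter sequences.

Indeed, extend a prefix by losses drawn uniformly from that prefix. Its best comparator minimizes the expected loss of each new round, so the expected regret against it does not decrease.

A finite class is *generic* if there is a point $\mu_0\in\operatorname{int}V$ at which its losses are differentiable, with distinct non-zero gradients. Every finite set of non-zero linear losses is generic. Every finite class becomes generic after adding arbitrarily small linear terms, because convex functions are differentiable almost everywhere.

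A *history* $S$ is a sequence of at most $T$ losses from $\mathcal F$. Its length is $|S|$, and $S_k$ is its prefix of length $k$. Histories form a tree whose root is the empty history $\varnothing$.

## 4 Prescribing the Iterates of IOMD

> **Algorithm 1: Implicit Online Mirror Descent (IOMD)**
>
> **Require:** convex domain $W$, regularizer $\psi$, learning rates $\eta_t$, point $x_1\in W$
>
> For $t=1,\dots,T$:
> 1. Output $x_t$, receive $\ell_t$, and pay $\ell_t(x_t)$.
> 2. Set $x_{t+1}=\arg\min_{x\in W}\ B_\psi(x,x_t)+\eta_t\ell_t(x)$.

For linear losses, this is projected OMD. In this section we give a condition under which a desired behaviour is produced by a single regularizer.

Let $\mathcal F$ be a finite class of convex losses on a convex set $Z$. A *plan* assigns a point $z_S\in Z$ to each history. For $S\ne\varnothing$ with last loss $\ell$, it also assigns a vector $g_S$ such that
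$$\ell(z)\ge\ell(z_S)+\langle g_S,z-z_S\rangle\qquad\forall z\in Z.$$

A history $Q$ is *offered at $S$* if $Q=\varnothing$ or the parent of $Q$ is a prefix of $S$, possibly $S$ itself. Given numbers $\kappa_S$ and learning rates $\eta_t$, we define the *price* $e(Q,S)$ of each offered history. Set $e(\varnothing,\varnothing)=0$, and set $e(Q,P)=\kappa_Q$ when $P$ is the parent of $Q$. If $S$ has parent $P$ and $Q$ is offered at $P$, set
$$e(Q,S)=e(Q,P)-\kappa_S+\eta_{|S|}\langle g_S,z_Q-z_S\rangle.\tag{1}$$
In particular, $e(S,S)=0$.

Prices play the role of Bregman divergences. A strictly convex regularizer needs a positive divergence between every pair of iterates, including iterates of unrelated histories. The next lemma shows that four extra coordinates reduce this requirement to the offered pairs.

**Lemma 4.1.** *Suppose that $e(Q,S)>0$ whenever $Q\ne S$ is offered at $S$. Extend the losses to $Z\times[0,1]^4$ so that they ignore the last four coordinates. Then there are a strongly convex $C^\infty$ function $\psi$ and points $m_S\in[0,1]^4$ such that Algorithm 1, started at $(z_\varnothing,m_\varnothing)$, is at $(z_S,m_S)$ after each history $S$.*

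*Proof.* We prescribe the value and the gradient of a convex function at each point $x_S=(z_S,m_S)$, and then interpolate.

*The original coordinates.* Let $\theta_\varnothing=0$ and $f_\varnothing=0$. For $S$ with parent $P$, let
$$\theta_S=\theta_P-\eta_{|S|}g_S,\qquad f_S=f_P+\langle\theta_P,z_S-z_P\rangle+\kappa_S.$$
For all pairs, define $\bar e(Q,S)=f_Q-f_S-\langle\theta_S,z_Q-z_S\rangle$. This quantity satisfies (1) and has the same initial values as $e$. Hence $\bar e=e$ on offered pairs.

*Addresses.* Number the losses $1,\dots,N$. Give the history $S=(i_1,\dots,i_t)$ the address $\pi_S=\sum_{k\le t}i_k(4N)^{-k}\in[0,1]$. Let $P$ be a prefix of $Q$ of length $t$, and let $P'\ne P$ also have length $t$. Then
$$0\le\pi_Q-\pi_P\le\tfrac13(4N)^{-t},\qquad|\pi_P-\pi_{P'}|\ge(4N)^{-t}.$$
With $\gamma=\frac13(4N)^{-2T}$, it follows that
$$(\pi_Q-\pi_{P'})^2\ge(\pi_Q-\pi_P)^2+\gamma.\tag{2}$$

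*The extra coordinates.* Divide $\mathbb R^4$ into two planes, numbered 0 and 1. Let $K,\Lambda\ge1$ be chosen below, and define:

- $m_S=\Lambda^{|S|-T}(\pi_S,1)$ in plane $|S|\bmod2$, and zero in the other plane;
- $n_S=K\Lambda^{T-|S|-1}(2\pi_S,1-\pi_S^2)$ in that other plane, and zero in plane $|S|\bmod 2$.

Thus $m_S\in[0,1]^4$, $n_S\ge0$, and $\langle n_S,m_S\rangle=0$. More generally, $\langle n_P,m_Q\rangle=0$ when $|Q|-|P|$ is even. When it is odd,
$$\langle n_P,m_Q\rangle=K\Lambda^{|Q|-|P|-1}\big(1+\pi_Q^2-(\pi_Q-\pi_P)^2\big).\tag{3}$$

Let $\xi_S=\sum_{k=1}^{|S|}n_{S_k}$. At $x_S$ we prescribe the gradient $G_S=(\theta_S,\xi_S)$ and the value $F_S=f_S+\langle\xi_S,m_S\rangle$. Then
$$E(Q,S)\triangleq F_Q-F_S-\langle G_S,x_Q-x_S\rangle=\bar e(Q,S)+\sum_{k=1}^T\langle n_{Q_k}-n_{S_k},m_Q\rangle,$$
where $n_{Q_k}$ or $n_{S_k}$ is read as zero if that prefix does not exist. We bound the terms of the sum.

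- If $k\ge|Q|$, the term is at least $-2K/\Lambda^2$, by (3).
- If $k<|Q|$, the term is non-negative, by (2) and (3).
- If $Q$ is not offered at $S$, take $k=|Q|-1\ge1$. Then $S_k$ either does not exist or differs from $Q_k$. In both cases this term is at least $K\gamma$.

Choose $K$ so that $K\gamma>1+\max|\bar e|$. Then choose $\Lambda$ so that $2KT/\Lambda^2$ is smaller than 1 and than every price $e(Q,S)$ with $Q\ne S$. This gives $E(Q,S)>0$ for all $Q\ne S$.

*Interpolation.* For small $\sigma>0$, consider the $\sigma$-strongly convex function
$$\psi_0(x)=\max_S\Big\{F_S+\langle G_S,x-x_S\rangle+\frac\sigma2\|x-x_S\|_2^2\Big\}.$$
Since $E>0$ off the diagonal, $\psi_0$ coincides with its $S$-th quadratic near $x_S$. Let $\psi$ be the convolution of $\psi_0$ with an even smooth probability density of sufficiently small support. Then $\psi$ is $C^\infty$ and $\sigma$-strongly convex, and $\nabla\psi(x_S)=G_S$.

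Finally, let $S$ have parent $P$ and last loss $\ell$. For every $x=(z,m)\in Z\times[0,1]^4$,
$$\begin{aligned}B_\psi(x,x_P)-B_\psi(x_S,x_P)&\ge\langle G_S-G_P,x-x_S\rangle\\&=-\eta_{|S|}\langle g_S,z-z_S\rangle+\langle n_S,m\rangle\ \ge\ \eta_{|S|}\big(\ell(z_S)-\ell(z)\big).\end{aligned}$$
So $x_S$ is the minimizer in the update from $x_P$. ∎

With decreasing learning rates, it is enough to check one round at a time.

**Proposition 4.2.** *Suppose there are numbers $c_S>0$ such that, for each $S$ with parent $P$ and each other child $Q$ of $P$,*
$$\langle g_S,z_P-z_S\rangle-c_S>0,\qquad\langle g_S,z_Q-z_S\rangle+c_Q-c_S>0.\tag{4}$$
*Then the conclusion of Lemma 4.1 holds with $\eta_t=\beta^t$, for all sufficiently small $\beta>0$.*

*Proof.* Take $\kappa_S=\beta^{|S|}c_S$. Let $\Delta>0$ be the smallest left-hand side in (4). Let $H$ bound $c_S+|\langle g_S,z_Q-z_S\rangle|$ over all pairs.

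Let $Q\ne S$ be offered at $S$. If $Q$ is a child of $S$, its price is $\kappa_Q>0$. Otherwise $Q$ is the parent or a sibling of $S_k$ for some $1\le k\le|S|$. Then $e(Q,S_k)\ge\beta^k\Delta$, and (1) gives
$$e(Q,S)\ge\beta^k\Big(\Delta-\frac{H\beta}{1-\beta}\Big)>0.\qquad∎$$

**Recording the Losses.** To obtain strict inequalities, our plans put a small weight on a slowly moving point. Let $\mathcal F$ be generic. Set $\mu_\varnothing=\mu_0$, and for $S$ with parent $P$ and last loss $\ell$ set
$$\mu_S=\arg\min_{\mu\in V}\ \ell(\mu)+b(\mu,\mu_P),\qquad b(\mu,\mu')\triangleq\frac\lambda2\|\mu-\mu'\|_2^2.$$
As $\lambda\to\infty$, all these points tend to $\mu_0$. They are then interior, so $h_S\triangleq\lambda(\mu_P-\mu_S)$ belongs to $\partial\ell(\mu_S)$ and tends to $\nabla\ell(\mu_0)$. We can therefore fix $\lambda$ so that a history and its children always have pairwise distinct points $\mu$. Expanding the squares gives
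$$\langle h_S,\mu-\mu_S\rangle+b(\mu,\mu_P)-b(\mu_S,\mu_P)=b(\mu,\mu_S)\qquad\forall\mu.\tag{5}$$

## 5 Two Universality Theorems for IOMD

**First Theorem: Matching Any Algorithm.** IOMD always satisfies $\ell_t(x_{t+1})\le\ell_t(x_t)$, so it cannot reproduce every sequence of predictions. Algorithm 2 gets around this. It moves to the better of two predictions and gives the loss to the copy that made the worse one.

> **Algorithm 2: Update the Worse Copy**
>
> **Require:** two copies $\mathcal A^0,\mathcal A^1$ of a deterministic algorithm, and $i=0$
>
> For $t=1,\dots,T$:
> 1. Let $a^0,a^1$ be the current predictions of the copies. Output $a^i$.
> 2. Receive $\ell_t$. Let $j$ maximize $\ell_t(a^j)$, with $j=0$ in a tie.
> 3. Give $\ell_t$ to $\mathcal A^j$ only, and set $i=1-j$.

The loss paid is at most the loss of the copy that is updated. The other copy keeps its prediction, so the next output is the better of two points known before $\ell_t$ arrived.

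For a curved loss, the minimizer on the segment $[a^0,a^1]$ need not be an endpoint. We therefore work with mixtures. Define the compact convex set
$$Z=\{(p,q,w,\mu):\ w\in[0,1],\ p\in(1-w)V,\ q\in wV,\ \mu\in V\}\subset\mathbb R^{3d+1}.$$
For a fixed $\alpha\in(0,1)$, extend each loss to $Z$ by
$$\tilde\ell(p,q,w,\mu)=(1-\alpha)\Big[(1-w)\,\ell\Big(\frac p{1-w}\Big)+w\,\ell\Big(\frac qw\Big)\Big]+\alpha\,\ell(\mu),\tag{6}$$
where a term of weight zero is read as zero. This function is convex, since perspectives of convex functions are convex. It is the expected loss of a mixture of three points of $V$. The learner can play the mean $(1-\alpha)(p+q)+\alpha\mu\in V$ and pay at most $\tilde\ell$.

**Theorem 5.1.** *Let $\mathcal F$ be a finite generic class, let $\mathcal A$ be any deterministic online algorithm on $V$, and let $T\ge1$ and $\varepsilon>0$. Consider Algorithm 1 in either of these settings:*

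*(a) on $V\times[0,1]^4$ with the original losses, if they are linear;*

*(b) on $Z\times[0,1]^4$ with the losses (6), for a sufficiently small $\alpha$.*

*There are a strongly convex $C^\infty$ regularizer, a starting point, and learning rates $\eta_t=\beta^t$ with the following property. On every loss sequence, the rounds can be divided between two copies of $\mathcal A$, each seeing only its own rounds, so that in each round Algorithm 1 pays at most $\varepsilon/T$ more than the copy to which that round belongs.*

*Proof.* Choose $\alpha$ so that $\alpha(\max_V\ell-\min_V\ell)\le\varepsilon/T$ for all $\ell\in\mathcal F$. We turn Algorithm 2 into a plan satisfying (4), with $c_S=\alpha\,b(\mu_S,\mu_P)>0$.

*(a)* Let $y_S$ be the output of Algorithm 2 after history $S$. Set $z_S=(1-\alpha)y_S+\alpha\mu_S$, and let $g_S=h_S$ be the gradient of the last loss.

Let $S$ have parent $P$, and let $Q\ne S$ be $P$ or a child of $P$. Both $y_Q$ and $y_S$ are among the two predictions held by the copies after $P$, and $y_S$ is the better one for the last loss of $S$. Hence $\langle g_S,y_Q-y_S\rangle\ge0$. By (5),
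$$\langle g_S,z_Q-z_S\rangle+\alpha\,b(\mu_Q,\mu_P)-c_S\ \ge\ \alpha\,b(\mu_Q,\mu_S)>0.\tag{7}$$
This gives both inequalities in (4).

*(b)* Represent a prediction $a^0$ of the first copy by $(a^0,0,0)$, and a prediction $a^1$ of the second by $(0,a^1,1)$. Let $y_S$ represent the output of Algorithm 2 after $S$, and set $z_S=(y_S,\mu_S)$.

Let $S$ have parent $P$ and last loss $\ell$, and let $a^0,a^1$ be the predictions after $P$. Take affine functions $L^0,L^1\le\ell$ that agree with $\ell$ at $a^0$ and $a^1$ respectively. The function
$$L(p,q,w)=(1-w)L^0\Big(\frac p{1-w}\Big)+wL^1\Big(\frac qw\Big)$$
is affine. It is at most the bracket in (6), with equality at the representations of $a^0$ and $a^1$. Therefore $g_S=((1-\alpha)\nabla L,\ \alpha h_S)$ is a valid choice for the plan. Moreover $L(y_Q)\ge L(y_S)$ whenever $Q$ is $P$ or a child of $P$, so (7) holds again.

In both cases, Proposition 4.2 realizes the plan. In each round, the plan pays at most $\varepsilon/T$ more than Algorithm 2, which pays no more than the updated copy. ∎

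**Corollary 5.2.** *In either setting of Theorem 5.1, some instance of IOMD has regret at most*
$$2\,\mathcal R_T(\mathcal F)+\varepsilon$$
*on every sequence. The same holds for every class that is totally bounded in the supremum norm, if each loss is rounded to a suitable finite class before the update.*

*Proof.* Apply Theorem 5.1 to a nearly minimax algorithm and use the prefix property for each copy. For the second claim, take a finite $\delta/2$-net of the class. Make it generic by adding linear terms bounded by $\delta/2$ on $V$. The minimax regret of the resulting class is at most $\mathcal R_T(\mathcal F)+\delta T$, and rounding to it changes the regret by at most $2\delta T$. Take $\delta$ small. ∎

Theorem 5.1 also transfers finer guarantees.

- If $\mathcal A$ has regret at most $c\sqrt t$ after $t$ rounds, IOMD has regret at most $c\sqrt{2T}+\varepsilon$.
- Logarithmic regret bounds are preserved up to a factor 2.
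- Let $V_T^+$ be the temporal variability with each summand replaced by its positive part. This quantity can only decrease on passing to a subsequence. So a bound $\Phi(V_T^+)$ for $\mathcal A$, with $\Phi$ non-negative and non-decreasing, becomes $2\Phi(V_T^+)+\varepsilon$ for IOMD.

**Second Theorem: A Constant Learning Rate.** For linear losses, the decreasing schedule is not needed for learnability.

**Theorem 5.3.** *Let $\mathcal F$ be a finite set of non-zero linear losses with $\max_V\ell-\min_V\ell\le1$. Let $k$ divide $T$, and let $\varepsilon>0$. There are a strongly convex $C^\infty$ regularizer and a starting point for which Algorithm 1 on $V\times[0,1]^4$, with $\eta_t=1$, has regret at most*
$$\frac Tk\,\mathcal R_k(\mathcal F)+\sqrt{2kT\ln(k+1)}+\varepsilon.$$

The bound involves neither $d$ nor $|\mathcal F|$. So a uniform $o(k)$ bound on the minimax regret of a family of problems gives a uniform $o(T)$ bound for OMD. For example, a rate of $\sqrt k$ gives $\tilde{\mathcal O}(T^{3/4})$.

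*Proof.* Divide the rounds into $k$ equal blocks. Let $\mathcal A$ have regret at most $\rho$ over $k$ rounds. Draw one loss uniformly from each block before block $j$, give these losses to $\mathcal A$, and let $a_j$ be its expected prediction. By linearity, playing $a_j$ throughout block $j$ has regret at most $\rho T/k$.

We track these points with weights. Let $\Delta_j$ be the set of probability vectors in $\mathbb R^k$ supported on the first $j$ coordinates. Put
$$a(w)=\sum_iw_ia_i,\qquad\phi(w)=\sum_i\Big(w_i+\frac1k\Big)\ln\Big(w_i+\frac1k\Big).$$
Start with all the weight on $a_1$. If $S$ has parent $P$ and its last loss $\ell$ falls in block $j$, set
$$w_S=\arg\min_{w\in\Delta_j}\ \ell(a(w))+B_\phi(w,w_P)/\nu.$$
First-order optimality gives, for all $w\in\Delta_j$,
$$\nu\big[\ell(a(w))-\ell(a(w_S))\big]+B_\phi(w,w_P)-B_\phi(w_S,w_P)\ge B_\phi(w,w_S).\tag{8}$$

On the simplex, $\frac14\|w-w'\|_1^2\le B_\phi(w,w')\le2\ln(k+1)$, where the lower bound is Pinsker's inequality for vectors of mass 2. Also $\ell(a(w_P))-\ell(a(w_S))\le\frac12\|w_P-w_S\|_1$. Hence
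$$\ell(a(w_P))-\ell(a(w_S))-B_\phi(w_S,w_P)/\nu\le\nu/4.$$
Sum (8) over block $j$, with $w$ the $j$-th unit vector. The regret against $a_j$ in that block is at most $2\ln(k+1)/\nu+\nu T/(4k)$. With the best $\nu$, the total over all blocks is $\sqrt{2kT\ln(k+1)}$.

It remains to realize the plan $z_S=(1-\alpha)a(w_S)+\alpha\mu_S$. Define
$$D(Q,S)=(1-\alpha)B_\phi(w_Q,w_S)/\nu+\alpha\,b(\mu_Q,\mu_S).$$
Let $\tau>0$ be smaller than $D(S,P)$ for every $S$ with parent $P$, and set $\kappa_S=D(S,P)-\tau$.

Suppose $Q$ is offered at $P$. Then $w_Q$ is feasible in the update from $P$, and it only uses points $a_i$ determined by a prefix of $P$. So (5) and (8) apply with $\mu=\mu_Q$ and $w=w_Q$. Together with (1), they give by induction on $|S|$ that
$$e(Q,S)\ge D(Q,S)+\tau(|S|-|Q|)$$
for every offered pair. For $Q\ne S$, the right-hand side is positive:

- for a child of $S$, by the choice of $\tau$;
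- for a sibling of $S$, because $\mu_Q\ne\mu_S$;
- for a shorter history, because of the last term.

Lemma 4.1 applies. Finally, take $\alpha$ small and $\rho$ close to $\mathcal R_k(\mathcal F)$. ∎

## 6 The Limits of IOMD on the Original Domain

In this section $\|\cdot\|$ is the $\ell_1$ norm, $d\ge2$, and $V=\{x:\|x\|\le4\}$. Put
$$r=\frac13,\qquad M=\lfloor\log_2d\rfloor,\qquad\zeta=\frac1{1000T},\qquad\omega=\frac\zeta{3d}.$$
Let $U$ be a finite subset of $\{u:\|u\|\le2\}$ that is $\zeta\omega$-dense in this ball in Euclidean distance and contains $0$, $\pm e_1$ and all $\pm re_i$. The *median class* consists of the losses
$$\ell_u(x)=\sum_{i=1}^d\sqrt{(x_i-u_i)^2+\omega^2},\qquad u\in U.$$
They satisfy $\|x-u\|\le\ell_u(x)\le\|x-u\|+\zeta/3$. The class is generic, with $\mu_0=3e_1$.

**Proposition 6.1.** *Some algorithm has regret $\mathcal O(\sqrt{1+V_T})$ on the median class, with a constant independent of $d$. In particular, $\mathcal R_T=\mathcal O(\sqrt T)$.*

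By Corollary 5.2, IOMD on the enlarged domain also has regret $\mathcal O(\sqrt T)$. On $V$ itself it does not.

**Theorem 6.2.** *There is an absolute constant $c>0$ with the following property. Run Algorithm 1 on $V$ from any starting point. Let $\psi$ be any regularizer that is strictly convex and continuously differentiable on $\operatorname{int}V$ and for which the updates are well defined. Let the learning rates $\eta_t\in(0,\infty]$ be non-increasing, each determined by the earlier losses. Then the worst-case regret on the median class is at least $c\min\{T,\log d\}$. If the learning rate is constant, it is at least $c\min\{T,\sqrt{T\log d}\}$.*

Here $\eta_t=\infty$ means that $x_{t+1}$ minimizes $\ell_t$, so the theorem covers AdaImplicit [2]. The second bound is tight: the usual $p$-norm regularizer gives $\mathcal O(\sqrt{T\log d})$ for both OMD and IOMD.

The proof uses two lemmas. They are proved in Appendix A, together with Proposition 6.1. The first shows that the adversary can steer the iterates. Write $\theta_t=\nabla\psi(x_t)$.

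**Lemma 6.3.** *Suppose that $\|x_t\|\le1+\zeta$, $\|y\|\le1$ and $\|\theta_t-\nabla\psi(y)\|_\infty\le\eta_t/2$. Then there is $u\in U$ with $\|u-y\|\le\zeta$ such that the loss $\ell_u$ gives*
$$\|x_{t+1}-y\|\le\zeta,\qquad\|\theta_{t+1}-\nabla\psi(y)\|_\infty\le\zeta\eta_t.$$

The second finds a place where the regularizer is nearly flat. A *frame* is a family of points $x^v$, indexed by $v\in\{\pm re_i\}$, with $\|x^v-v\|\le r/4$. Its *width* is $\max_{v,v'}\|\nabla\psi(x^v)-\nabla\psi(x^{v'})\|_\infty$. Let $\varrho$ be the smallest width. It is attained by compactness and is positive by strict convexity.

**Lemma 6.4.** *(i) If $\|x\|,\|x'\|\le r/4$, then $\|\nabla\psi(x)-\nabla\psi(x')\|_\infty\le6\varrho$.*

*(ii) From every point of norm at most $r/4$, there starts a continuous curve $\Gamma:[0,L]\to\{x:\|x\|\le1\}$ with $L\le18\varrho$ such that $\nabla\psi\circ\Gamma$ is 1-Lipschitz in $\ell_\infty$. It contains two points at distance $r/2$ whose parameters differ by at most $18\varrho/M$.*

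*Proof of Theorem 6.2.* Let $R$ be the worst-case regret of the iterates, measured with the distances $\|x-u_t\|$ in place of $\ell_{u_t}(x)$. It differs from the true worst-case regret by at most $1/1000$. The constant sequences $u_t=e_1$ and $u_t=-e_1$ show that $R\ge1$. We may assume $R\le c_0T$ for a small absolute constant $c_0$, since otherwise we are done. By the prefix property, $R$ also bounds the regret on shorter sequences.

*The learning rate cannot be small.* Consider any history of length $s\le T/100$ with $\|x_{s+1}\|\le1+\zeta$. Continue it by repeating $u=v$, where $v=\pm re_i$. Each of the first $s$ rounds has regret at least $-3$ against $v$, so
$$\sum_{t>s}\|x_t-v\|\le R+3s.$$
Thus an iterate is within $r/4=1/12$ of $v$ after at most $12(R+3s)$ further updates, and these fit within the horizon.

These updates do not increase $\ell_v(x_t)$, so the iterates stay in the interior of $V$. Each update therefore satisfies $\theta_{t+1}=\theta_t-\eta_t\nabla\ell_v(x_{t+1})$ and moves $\theta_t$ by at most $\eta_{s+1}$ in $\ell_\infty$. Doing this for every $v$ produces a frame. Hence
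$$\eta_{s+1}\ge\frac{\varrho}{24(R+3s)}\ge\frac\varrho T,\tag{9}$$
which is trivial if $\eta_{s+1}=\infty$.

We now build a loss sequence in four phases.

*Phase 1: reach the origin.* Play $u=0$ until $\|x_t\|\le r/4$. This takes at most $12R$ rounds, each with non-negative regret against $0$.

*Phase 2: wait until the learning rate falls.* While $\eta_t\ge12\varrho$, steer alternately to $(r/8)e_1$ and to $0$. Lemmas 6.3 and 6.4(i) allow this, and the iterates keep norm at most $r/4$. Every pair of rounds after the first adds at least $r/8-4\zeta$ to the regret against $0$. So this phase ends by a round $s_0=\mathcal O(R)$.

Let $\Gamma$ be the curve of Lemma 6.4(ii) that starts at $x_{s_0+1}$. Put $\eta_*=\varrho/T$ in general, and $\eta_*=\varrho/(24(R+3s_0))$ if the learning rate is constant. By (9), $\eta_*$ is a lower bound on the learning rate in the remaining phases.

Cut the parameter interval between the two distinguished points of $\Gamma$ into $\lceil72\varrho/(M\eta_*)\rceil$ equal parts. One part has endpoints $y,y'$ with
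$$\|\nabla\psi(y)-\nabla\psi(y')\|_\infty\le\frac{\eta_*}4,\qquad\|y-y'\|\ge\frac r4\min\Big\{1,\frac{M\eta_*}{72\varrho}\Big\}.\tag{10}$$

*Phase 3: travel to $y$.* Now $\eta_t<12\varrho$. By (9), the gradient error $\zeta\eta_t$ in Lemma 6.3 is at most $\eta_{t+1}/4$. So in round $s+1$ we can advance the target along $\Gamma$ by any parameter length up to $\varrho/(96(R+3s))$. These lengths sum to $18\varrho$ within $\mathcal O(R)$ rounds. The target therefore reaches $y$ by a round $s_1=\mathcal O(R)$. For small $c_0$, we have $s_1\le T/200$.

*Phase 4: oscillate.* Steer alternately to $y'$ and to $y$ until round $\lfloor T/100\rfloor$. Against the comparator $y$, a round with target $y'$ has regret at least $-\zeta$. A round with target $y$ has regret at least $\|y-y'\|-3\zeta$. Each round before this phase has regret at least $-3$. Hence
$$R\ge\frac T{500}\|y-y'\|-1-3s_1.$$
Since $s_1=\mathcal O(R)$ and $R\ge1$, (10) gives $R=\Omega(T\min\{1,M\eta_*/\varrho\})$. In general, this is $\Omega(\min\{T,M\})$. For a constant learning rate, it reads $R=\Omega(\min\{T,TM/R\})$, which is the second claim. ∎

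## 7 Conclusions

Whether implicit updates are universal depends on the domain on which they run. On the given domain, they can have linear regret on a problem whose minimax regret is $\mathcal O(\sqrt T)$. On a domain of comparable dimension, a single regularizer brings them within a factor 2 of the minimax regret, with no assumption of symmetry.

Three questions remain open. We do not know whether the four extra coordinates are needed for linear losses, since our lower bound uses curved ones. We do not know whether a constant learning rate can attain the minimax rate. Finally, it would be useful to treat infinite classes without rounding.

## References

[1] E. Abbe and C. Sandon. On the universality of deep learning. NeurIPS, 2020.

[2] N. Campolongo and F. Orabona. Temporal variability in implicit online learning. NeurIPS, 2020.

[3] M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

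[4] K. Chen and F. Orabona. Generalized implicit Follow-The-Regularized-Leader. ICML, 2023.

[5] C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin and S. Zhu. Online optimization with gradual variations. COLT, 2012.

[6] K. Gatmiry, J. Schneider and S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.

[7] M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

[8] E. Hou. Local regularization does not characterize multiclass PAC learnability. arXiv:2607.23449, 2026.

[9] J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.

[10] B. Kulis and P. Bartlett. Implicit online learning. ICML, 2010.

[11] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

[12] H. B. McMahan. A survey of algorithms and analysis for adaptive online learning. *JMLR*, 2017. See also arXiv:1009.3240.

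[13] F. Orabona and D. Pál. Scale-free online learning. *Theoretical Computer Science*, 2018.

[14] A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS, 2013.

[15] A. Rakhlin, O. Shamir and K. Sridharan. Relax and localize: from value to algorithms. arXiv:1204.0870, 2012.

[16] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[17] A. Soleymani, G. Farina and P. Jaillet. Exact-form regret for gradient descent, mirror descent and Follow-the-Regularized-Leader. arXiv:2609.09466, 2026.

[18] N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. NeurIPS, 2011.

[19] K. Sridharan. *Learning from an Optimization Viewpoint*. PhD thesis, arXiv:1204.4145, 2012.

[20] A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 2017.

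[21] M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 2002.

## Appendix A: Proofs

*Proof of Proposition 6.1.* We use the standard guarantee of optimistic gradient descent [5, 14]. Consider linear losses $g_t$ on a closed convex set of diameter $\Delta$ in a Hilbert space. If $g_0$ is known and $\|g_t-g_{t-1}\|_2\le G$, its regret is
$$\mathcal O\Big(\Delta\sqrt{G^2+\textstyle\sum_t\|g_t-g_{t-1}\|_2^2}\Big).$$

Work in $L_2(\{1,\dots,d\}\times[-4,4])$. For $x\in V$, let $\chi_x(i,s)$ be 1 if $s$ lies between $0$ and $x_i$, and 0 otherwise. Then $\|\chi_x-\chi_u\|_2^2=\|x-u\|$. The set $C=\{f:0\le f\le1,\ \int f\le4\}$ contains every $\chi_x$ and has diameter at most $\sqrt8$.

For $f\in C$, define $x(f)\in V$ by $x(f)_i=\int\operatorname{sign}(s)f(i,s)\,ds$. Then
$$\|x(f)-u\|\le\int|f-\chi_u|=\langle f,1-2\chi_u\rangle+\|u\|,$$
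with equality when $f=\chi_x$.

Run optimistic gradient descent on $C$ with $g_t=1-2\chi_{u_t}$ and $u_0=0$, and play $x(f_t)$. We have $\|g_t-g_{t-1}\|_2^2=4\|u_t-u_{t-1}\|\le16$. So the regret is $\mathcal O\big(\sqrt{1+\sum_{t\ge2}\|u_t-u_{t-1}\|}\big)$, and smoothing adds at most 1. Evaluating each term of $V_T$ at $x=u_{t-1}$ gives $\sum_{t\ge2}\|u_t-u_{t-1}\|\le V_T+1/1000$. ∎

*Proof of Lemma 6.3.* If $\eta_t=\infty$, take a point of $U$ nearest to $y$. Otherwise let $g=(\theta_t-\nabla\psi(y))/\eta_t$. Since $\|g\|_\infty\le1/2$, there is $u^*$ with $\nabla\ell_{u^*}(y)=g$ and $\|u^*-y\|_\infty\le\omega$. Choose $u\in U$ with $\|u-u^*\|_2\le\zeta\omega$. Then $\|u-y\|\le2d\omega$.

The inequality $\ell_u(x_{t+1})\le\ell_u(x_t)$ gives $\|x_{t+1}\|<4$. So, with $g'=\nabla\ell_u(x_{t+1})$,
$$\theta_{t+1}-\nabla\psi(y)=\eta_t(g-g').$$
Monotonicity of $\nabla\psi$ gives $\langle g'-g,x_{t+1}-y\rangle\le0$. The derivative of $s\mapsto\sqrt{s^2+\omega^2}$ is increasing and $1/\omega$-Lipschitz. Hence
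$$\omega\|g'-g\|_2^2\le\langle g'-g,(x_{t+1}-u)-(y-u^*)\rangle\le\langle g'-g,u^*-u\rangle.$$
Thus $\|g'-g\|_2\le\zeta$, which proves the bound on $\theta_{t+1}$. It also gives $\|g'\|_\infty\le1/2+\zeta$, so $\|x_{t+1}-u\|_\infty\le\omega$. Therefore $\|x_{t+1}-y\|\le3d\omega=\zeta$. ∎

*Proof of Lemma 6.4.* Fix a frame of width $\varrho$.

*(i)* Let $\|x\|\le r/4$, fix $v'$, and put $\delta=\nabla\psi(x)-\nabla\psi(x^{v'})$. Choose $v$ with $\langle\delta,v\rangle=r\|\delta\|_\infty$. By monotonicity of $\nabla\psi$,
$$\frac r2\|\delta\|_\infty\le\langle\delta,x^v-x\rangle\le\langle\nabla\psi(x^v)-\nabla\psi(x^{v'}),x^v-x\rangle\le\frac{3r}2\varrho.$$
So $\|\delta\|_\infty\le3\varrho$, and (i) follows from the triangle inequality. We also obtain
$$B_\psi(x^{v'},x)\le\langle-\delta,x^{v'}-x\rangle\le\frac{9r\varrho}2.\tag{11}$$

*(ii)* Let $a_1$ be the starting point and put $h=18\varrho/M$. Index $2^M$ of the coordinates by $j\in\{\pm1\}^M$. For $k=1,\dots,M$, choose a vector $g_k$ with $\|g_k\|_\infty\le1$ as follows.

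- If $\|a_k\|\le2r$, set $g_k(j)=\sigma_kj_k$ on the indexed coordinates and zero elsewhere. Choose the sign $\sigma_k$ so that $\langle g_k,a_k\rangle\ge0$.
- If $\|a_k\|>2r$, let $a'$ minimize $B_\psi(x,a_k)+h\|x\|$ over $\|x\|\le2$. Then $\|a'\|\le\|a_k\|$. Take the subgradient $g_k$ of the norm at $a'$ for which $\nabla\psi(a')=\nabla\psi(a_k)-hg_k$.

The $k$-th piece of the curve is
$$a(s)=\arg\min_{\|x\|\le2}\ B_\psi(x,a_k)+s\langle g_k,x\rangle,\qquad s\in[0,h].$$
It is continuous, by strict convexity. Stop the whole construction at the first $s$ with $\|a(s)-a_k\|=r/2$. If there is no such $s$, put $a_{k+1}=a(h)$, which equals $a'$ in the second case.

By induction, $\|a_k\|\le5r/2$, so the curve stays in the unit ball. The constraint is thus inactive, and $\nabla\psi(a(s))=\nabla\psi(a_k)-sg_k$. It remains to show that the construction stops.

Suppose it does not. Choose $j$ with $j_k=-\sigma_k$ at every step of the first kind, and let $x^*=x^{re_j}$. At such a step,
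$$\langle g_k,a_{k+1}-x^*\rangle>-\frac r2+r-\frac r4=\frac r4.$$
At a step of the second kind, $\langle g_k,a_{k+1}\rangle=\|a_{k+1}\|>3r/2$ and $\langle g_k,x^*\rangle\le5r/4$. So the same bound holds. The three-point identity gives
$$h\langle g_k,a_{k+1}-x^*\rangle\le B_\psi(x^*,a_k)-B_\psi(x^*,a_{k+1}).$$
Summing over $k$ yields $B_\psi(x^*,a_1)>Mhr/4=9r\varrho/2$, which contradicts (11). ∎
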